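# HOW MANY BM TERMS DOES RECONSTRUCTION IDENTIFY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bhattacharya–Mesner (BM) decomposition writes a third-order tensor as a sum of $r$ products of three matrices, one for each pair of indices. Parameter counting gives a ceiling $r^\star$ above which the factors are generically not identifiable. Below it, global uniqueness was known for one term, and local uniqueness for a few small formats. We prove that the ceiling is exact for every cubic format. For $N\ge2$, a generic $r$-term decomposition of an $N\times N\times N$ tensor is globally unique, up to gauge transformations and permutations, if and only if $r\le r^\star=\lfloor (N+1)/3\rfloor$. One further term represents a generic complex tensor, which determines the generic BM rank. In an arbitrary format, generic global uniqueness holds for $r\le r^\star-6$, and the generic rank is at most $r^\star+4$. The proofs combine a Jacobian certificate for global uniqueness with edge partitions of complete bipartite graphs.

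## 1 INTRODUCTION

Factors learned by fitting a tensor can be interpreted only to the extent that the tensor determines them. A local guarantee excludes nearby alternatives, but two training runs need not end near each other. Comparing their outputs calls for global uniqueness, over as large a range of model sizes as possible.

The BM decomposition of an $m\times p\times n$ tensor is

$$X_{ijk}=\sum_{t=1}^r A_{itk}B_{ijt}C_{tjk}.\tag{1}$$

Anonymous (2027) determined the gauge transformations that preserve each term. After their removal, a term has $D$ parameters, and generic local identifiability requires $r\le r^\star$, where

$$D=mn+(p-1)(m+n-1),\qquad r^\star=\lfloor mpn/D\rfloor .\tag{2}$$

That paper shows that a full-rank reduced Jacobian certifies local identifiability. For $r\ge2$, it verifies the certificate by computation in three cases: $5^3$ and $6^3$ with two terms, and $8^3$ with three. Its global result is for $r=1$.

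We first show that a slightly stronger rank condition, obtained by deleting one line of tensor entries, certifies generic *global* identifiability. We then verify this condition for every cubic format and every $r\le r^\star$, so the necessary bound is also sufficient. For example, generic $100\times100\times100$ decompositions are unique up to 33 terms, and 34 terms represent a generic complex tensor. A second construction locates both thresholds in all other formats up to absolute additive constants.

The results concern fully observed tensors and generic factors. Some genericity assumption is needed, since Anonymous (2027) constructs continuous ambiguities below the ceiling.

## 2 BM REPRESENTATIONS AND THEIR TANGENT SPACES

Let $m,p,n\ge2$, and write $\Phi_r(\theta)=X$ for (1), with $\theta=(A,B,C)$. We work over $\mathbb C$ and use $\odot$ for entrywise multiplication. A property is *generic* if it holds on a nonempty Zariski-open set. It then holds for Lebesgue-almost all real factors, and in particular for almost all positive factors.

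The gauge transformations are

$$(A_{itk},B_{ijt},C_{tjk})\mapsto(s_{it}u_{kt}A_{itk},\ s_{it}^{-1}q_{jt}B_{ijt},\ q_{jt}^{-1}u_{kt}^{-1}C_{tjk}),$$

with nonzero scalars $s_{it},q_{jt},u_{kt}$. Two entrywise-nonzero factor triples, over $\mathbb R$ or $\mathbb C$, have the same ordered terms $T_t(i,j,k)=A_{itk}B_{ijt}C_{tjk}$ exactly when they are gauge equivalent (Anonymous, 2027, Theorem 2).

**Definition 1.** A format is *generically $r$-identifiable* if, for generic $\theta$, the Jacobian of $\Phi_r$ has rank $rD$, and every $\theta'$ with $\Phi_r(\theta')=\Phi_r(\theta)$ is obtained from $\theta$ by a gauge transformation and a permutation of terms.

The competitor $\theta'$ may have complex or zero entries. The definition therefore also implies that $\Phi_r(\theta)$ has BM rank exactly $r$.

A *line* is a set of cells obtained by fixing two indices. The indicators $\mathbf 1_\ell$ of lines span the $D$-dimensional space

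$$\mathcal L=\{f: f_{ijk}=\alpha_{ik}+\beta_{ij}+\gamma_{jk}\}.$$

The entrywise-nonzero one-term tensors form an algebraic torus $\mathcal T=\exp\mathcal L$, whose tangent space at $T_t$ is $T_t\odot\mathcal L$. At $T=(T_1,\dots,T_r)\in\mathcal T^r$, the image of the Jacobian is

$$W(T)=T_1\odot\mathcal L+\dots+T_r\odot\mathcal L.\tag{3}$$

The local certificate of Anonymous (2027) says that this sum is direct.

### 2.1 A JACOBIAN CERTIFICATE FOR GLOBAL IDENTIFIABILITY

**Definition 2.** A tuple $T\in\mathcal T^r$ satisfies the *line condition* if, for every line $\ell$ and all $f_1,\dots,f_r\in\mathcal L$,

$$\sum_t T_t\odot f_t\text{ vanishes outside }\ell\quad\Longrightarrow\quad f_1,\dots,f_r\in\mathbb C\mathbf 1_\ell .\tag{4}$$

For each line, (4) states that a linear map on $(\mathcal L/\mathbb C\mathbf 1_\ell)^r$ is injective. It is thus an open condition, and it can be verified generically one line at a time. Applied to two different lines, it shows that (3) is direct.

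**Proposition 3.** *If some tuple satisfies the line condition, then the format is generically $r$-identifiable.*

*Proof sketch.* Two decompositions of a generic tensor have the same space (3). Its elements supported on a line reveal the span of the terms on that line. These spans determine the span of the whole terms, which in turn determines the terms. Appendix A gives the proof. □

## 3 CUBIC TENSORS ARE GLOBALLY IDENTIFIABLE UP TO THE CEILING

For an $N\times N\times N$ tensor, $3N^3=(N+1)D+2N-1$ and $0<2N-1<D$. Hence $r^\star=\lfloor(N+1)/3\rfloor$ and $r^\star D<N^3$.

**Theorem 4.** *Let $N\ge2$.*

*(a) The format $N\times N\times N$ is generically $r$-identifiable for every $1\le r\le\lfloor(N+1)/3\rfloor$. More generally, every format with $\min(m,p,n)\ge3r-1$ is generically $r$-identifiable.*

*(b) For $r>\lfloor(N+1)/3\rfloor$, the Jacobian in format $N\times N\times N$ is generically surjective. Generic fibers then have dimension $rD-N^3>0$ modulo gauge.*

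*In particular, a generic complex $N\times N\times N$ tensor has BM rank $\lfloor(N+1)/3\rfloor+1$.*

*Proof sketch.* The critical case of (a) is $N=3r-1$. Here $r(D-1)=N^3-N$, so (4) asks that a square matrix be invertible. Regard the lines with $i,k$ fixed as edges of $K_{N,N}$. We partition all but one edge into $r$ sparse graphs of maximum degree three. Specializing $A$ to their indicators makes the essential part of the matrix block diagonal, and a dimension count shows that each block is invertible. Deleting two vertices from the same partition gives (b). See Appendices B and C. □

### 3.1 FACTOR STABILITY WITHOUT A PROXIMITY ASSUMPTION

Normalize nonzero factors by $A_{it1}=A_{1tk}=B_{1jt}=1$. Each gauge orbit has exactly one such representative (Anonymous, 2027, Theorem 2). Let $z$ denote its $rD$ free entries and $F(z)$ the resulting tensor. Corollary 6 of that paper bounds the factor error of a fit already known to be near $z$. Global uniqueness removes this hypothesis.

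**Corollary 5.** *In a generically $r$-identifiable format, let $z$ be generic, and let $\sigma>0$ be the smallest singular value of the Jacobian of $F$ at $z$. There is $\varepsilon_0>0$, depending on $z$, such that every normalized $w$ with $\|F(w)-F(z)\|_F\le\varepsilon_0$ satisfies*

$$\min_{\pi\in S_r}\|\pi\cdot w-z\|_2\le\frac2\sigma\,\|F(w)-F(z)\|_F .$$

The proof is in Appendix A.

## 4 ARBITRARY FORMATS NEAR THE CEILING

The parameter count remains accurate however unequal the dimensions are.

**Theorem 6.** *Every format $m\times p\times n$ is generically $r$-identifiable for $1\le r\le r^\star-6$. For $r\ge r^\star+4$, the Jacobian is generically surjective. The generic complex BM rank therefore lies between $\lceil mpn/D\rceil$ and $r^\star+4$.*

*Proof sketch.* Place the vertices of $K_{m,n}$ on a circle and give each term its own starting point. A degeneration of $A$ lets each term begin on a small subgraph and then acquire vertices in circular order. The matrix splits into these subgraphs and into stars. The matroid union theorem gives the ranks of the star blocks. See Appendix D. □

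## 5 RELATED WORK

**BM decompositions.** The product is due to Mesner & Bhattacharya (1990). Gnang & Filmus (2020) introduced BM rank, bounded it by $\min(m,p,n)$, and studied rank reduction. Tian et al. (2025) developed algorithms and video applications. The closest work is Anonymous (2027), from which we take the gauge description and the ceiling. We know of no earlier generic global uniqueness theorem for $r\ge2$.

**Secant varieties.** Comparing the tangent spaces of competing decompositions is a standard use of Terracini's lemma (Chiantini & Ciliberto, 2002; Chiantini & Ottaviani, 2012). Proposition 3 follows that approach, and its last step is a form of the trisecant lemma. Massarenti & Mella (2022) deduce $r$-identifiability from a nondegenerate Gauss map and the independence of $r+1$ generic tangent spaces. That criterion cannot reach $r=r^\star$, whereas the line condition does. Assigning coordinates to terms by degeneration is in the spirit of Draisma (2008).

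**Graphs and matroids.** Our blocks resemble body–bar rigidity matrices, for which matroid union is a standard tool (Whiteley, 1988). Lemma 8 is a version, with edge-dependent forms, of known complete-intersection results for orthogonal representations of graphs (Conca & Welker, 2019; Kapon, 2019). The cut estimate in Lemma 10 is a special case of a theorem of Nedela & Škoviera (1995). We include a short proof by the usual method of atoms.

## 6 DISCUSSION AND CONCLUSION

For cubic BM models, generic global identifiability, generic local identifiability, and the parameter count have the same threshold. Below it, all ambiguities lie in a proper algebraic subset of the factor space, including those caused by separable templates.

For noncubic formats, Theorem 6 does not decide identifiability in the six cases $r^\star-5\le r\le r^\star$, and it gives the generic rank only up to an additive constant. The proofs provide neither a recovery algorithm nor a lower bound on $\sigma$.

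## REPRODUCIBILITY STATEMENT

All proofs are given in Appendices A–D. None relies on machine computation.

## A GLOBAL CERTIFICATION AND STABILITY

*Proof of Proposition 3.* Let $\overline{\mathcal T}$ be the Zariski closure of $\mathcal T$ in $\mathbb C^{mpn}$. It contains all one-term tensors, including those with zero entries. Let $\Sigma:\overline{\mathcal T}^r\to\mathbb C^{mpn}$ be the sum map, and let $\mathcal S$ be the closure of its image. The line condition holds on a dense open set $\mathcal U\subseteq\mathcal T^r$. There (3) is direct, so the irreducible variety $\mathcal S$ has dimension $rD$.

Let $\mathcal B$ be the union of the singular locus of $\mathcal S$ and the closure of $\Sigma(\overline{\mathcal T}^r\setminus\mathcal U)$. Then $\dim\mathcal B<rD$. Consider $X\in\mathcal S\setminus\mathcal B$ with two decompositions $T$ and $T'$. Both lie in $\mathcal U$. By dimension, $W(T)$ and $W(T')$ both equal the tangent space of $\mathcal S$ at $X$.

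Fix a term $Z$ of $T'$. For each line $\ell$, we have $Z\odot\mathbf 1_\ell\in W(T')=W(T)$. By (4), there are scalars $\lambda_t(\ell)$ such that

$$Z=\sum_t\lambda_t(\ell)\,T_t\quad\text{on }\ell.$$

Any two distinct intersecting lines lie in a slice. That slice is partitioned by each of two families $\mathcal P_1,\mathcal P_2$ of parallel lines. The functions

$$f_t=\sum_{\ell\in\mathcal P_1}\lambda_t(\ell)\mathbf 1_\ell-\sum_{\ell\in\mathcal P_2}\lambda_t(\ell)\mathbf 1_\ell\in\mathcal L$$

satisfy $\sum_tT_t\odot f_t=0$, so they vanish by directness. Thus intersecting lines have equal coefficients. Any two lines are joined by a chain of intersecting lines, so $Z=\sum_t\lambda_tT_t$ with constants $\lambda_t$.

We claim that at most one $\lambda_t$ is nonzero. Suppose that $\lambda_1\lambda_2\ne0$. Choose a nonconstant $g\in\mathcal L$ and replace $T_1$ by $T_1\odot\exp(\epsilon g)$. For small $\epsilon$, the sum stays outside $\mathcal B$. Since $\Sigma$ is a local biholomorphism onto $\mathcal S$ at $T'$, the second decomposition continues analytically in $\epsilon$. The preceding paragraph applies for each $\epsilon$, and the coefficients $\lambda_t(\epsilon)$ are analytic because the terms are linearly independent. Differentiating at zero gives, for some $g'\in\mathcal L$,

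$$\sum_t\lambda_tT_t\odot g'=Z\odot g'=\lambda_1T_1\odot g+\sum_t\dot\lambda_tT_t .$$

Directness gives $\lambda_2g'=\dot\lambda_2\mathbf 1$ and $\lambda_1g'=\lambda_1g+\dot\lambda_1\mathbf 1$. Hence $g$ is constant, a contradiction.

Every term of $T'$ is therefore a multiple of a term of $T$. Since the $T_t$ are independent and the sums agree, $T'$ is a permutation of $T$. The gauge description in Section 2 finishes the proof. □

*Proof of Corollary 5.* For generic $z$, the tensor $F(z)$ is a smooth point of the $rD$-dimensional variety $\mathcal S$. Choose a complex ball about $z$ on which Definition 1 applies and on which Taylor's theorem gives $\|F(w')-F(z)\|_F\ge\frac\sigma2\|w'-z\|_2$. Its image contains a neighborhood of $F(z)$ in $\mathcal S$. For small $\varepsilon_0$, it follows that $F(w)=F(w')$ for some $w'$ in the ball. Uniqueness makes $w'$ a permutation of $w$. □

Every $f\in\mathcal L$ has alternating sum zero on each $2\times2\times2$ subbox. Consequently,

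$$f\in\mathcal L\text{ vanishes outside }\ell\quad\Longrightarrow\quad f\in\mathbb C\mathbf 1_\ell.\tag{5}$$

This is the line condition for $r=1$. We assume $r\ge2$ from now on.

## B THE JACOBIAN ON A BIPARTITE GRAPH

### B.1 REDUCTION TO EDGE BLOCKS

Suppose that $r<p$, and put

$$\kappa=\frac{p-1}{p-r}>1 .$$

Let $V$ be the vertex set of $K_{m,n}$, consisting of rows $i$ and columns $k$. Identify an edge $e=(i,k)$ with the line $\{(i,j,k):1\le j\le p\}$. Define

$$a^t_e=A_{itk},\qquad b_i^t=B_{i\cdot t},\qquad c_k^t=C_{t\cdot k},\qquad u_e^t=b_i^t\odot c_k^t,\qquad H_e=\operatorname{span}_t u_e^t .$$

The vectors $b_i^t,c_k^t\in\mathbb C^p$ are always taken generic, so $\dim H_e=r$.

For a nonempty vertex set $U$, let $\mathcal Q(U)$ be the space of families $(x_v)_{v\in U}$ in $\mathbb C^p/\mathbb C\mathbf 1$, modulo constant families. Its dimension is $(p-1)(|U|-1)$. Define

$$M_a:\mathcal Q(V)^r\to\bigoplus_e\mathbb C^p/H_e,\qquad (M_ax)_e=\sum_ta_e^t\,u_e^t\odot(x_i^t-x_k^t).$$

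**Lemma 7.** *The following hold for any array $a$, with zero entries allowed.*

1. *If $M_a$ is surjective, the Jacobian of $\Phi_r$ is generically surjective.*
2. *If $M_a$ is injective, the sum (3) is generically direct.*
3. *If $M_a$ is injective and $a^t_{e^*}=0$ for all $t$, then (4) holds generically for the line $e^*$.*

*Proof.* Surjectivity and injectivity pass to generic $a$. In the third case, so does injectivity of $M_a$ with its $e^*$-component omitted. Now let $a$ be generic. Any $f_t\in\mathcal L$ has the form $\gamma_e^t\mathbf 1+x_i^t-x_k^t$ on the line $e$. On that line,

$$\sum_tT_t\odot f_t=\sum_ta_e^t\gamma_e^tu_e^t+\sum_ta_e^tu_e^t\odot(x_i^t-x_k^t).$$

The first sum on the right parametrizes $H_e$ bijectively, and the second reduces to $(M_ax)_e$. This proves the first statement. In the other two cases, injectivity forces each $f_t$ to be constant on every line $e$. Independence of the $u_e^t$ then makes these constants zero wherever $\sum_tT_t\odot f_t$ vanishes on $e$. □

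### B.2 SPARSE GRAPHS GIVE SURJECTIVE BLOCKS

For a graph $G$, write $|G|$ for its number of edges.

**Lemma 8.** *Let $G$ be a simple graph on $U$ with maximum degree at most three and no 3-regular subgraph. Let $p\ge4$, and assign a nondegenerate bilinear form $\beta_{vw}$ on $\mathbb C^p$ to each edge. Then*

$$\mathcal Z(G)=\{(z_v)\in(\mathbb C^p)^U:\ \beta_{vw}(z_v,z_w)=0\text{ for every edge }vw\}$$

*has dimension at most $p|U|-|G|$.*

*Proof.* Use induction on $|U|$, the empty case being trivial. Choose a vertex $v$ of degree $\delta\le2$. Each neighbor $w$ defines a linear form $\beta_{vw}(\cdot,z_w)$. Cover $\mathcal Z(G)$ by pieces indexed by sets $P$ of neighbors of $v$. On the piece indexed by $P$, the forms from the other $\rho=\delta-|P|$ neighbors are a basis for the span of all $\delta$ forms.

Project this piece to $\mathcal Z(G-v-P)$. In a fiber, $z_v$ lies in a space of dimension $p-\rho$. By nondegeneracy, each $z_w$ with $w\in P$ lies in a space of dimension $\rho$. At most $\delta+2|P|$ edges were deleted. The piece thus has dimension at most

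$$p(|U|-1-|P|)-|G|+\delta+2|P|+(p-\rho)+\rho|P|=p|U|-|G|+|P|(3+\rho-p).$$

If $P\ne\emptyset$, then $\rho\le1$, so the last summand is never positive. □

Call a graph *$\kappa$-sparse* if every nonempty vertex set $S$ induces at most $\kappa(|S|-1)$ edges. For $G\subseteq K_{m,n}$, define

$$R_{G,t}:\mathcal Q(V(G))\to\bigoplus_{e\in G}\mathbb C^p/H_e,\qquad (R_{G,t}x)_e=u_e^t\odot(x_i-x_k).$$

**Lemma 9.** *Let $p\ge3r-2$. If $G$ is $\kappa$-sparse and has maximum degree at most three, then $R_{G,t}$ is surjective for generic $b,c$.*

*Proof.* We have $p\ge4$ and $\kappa\le3/2$. In particular, $G$ has no 3-regular subgraph. Take $t=1$. Dividing $b_i^s$ by $b_i^1$ and $c_k^s$ by $c_k^1$ entrywise, we may assume that $u_e^1=\mathbf 1$, with the vectors for $s\ge2$ generic. The annihilator of the image consists of the families $Y_e\in\mathbb C^p$ satisfying

$$\sum_jY_e(j)=0\quad(e\in G),\qquad\sum_{e\ni v}Y_e=0\quad(v\in V(G)),\tag{6}$$

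$$\sum_jY_e(j)\,b_i^s(j)\,c_k^s(j)=0\quad(e=(i,k)\in G,\ 2\le s\le r).\tag{7}$$

Suppose that this space is generically nonzero. Whether a coordinate $Y_e(j)$ vanishes identically on it is decided by comparing two matrix ranks. Its support is therefore constant on a dense open set of parameters. By symmetry, this support is invariant under permutations of $j$, so it has the form $G'\times\{1,\dots,p\}$. A generic solution is nonzero at every coordinate of the support. Restricting to a connected component, we may assume that $G'$ is connected and has at least one edge. Let $U$ be its vertex set.

Let $\mathcal Y$ be the set of entrywise-nonzero solutions of (6) on $G'$. The incidence matrix of a connected bipartite graph has rank $|U|-1$, so

$$\dim\mathcal Y\le(p-1)(|G'|-|U|+1).$$

Let $\mathcal I\subseteq\mathcal Y\times(\mathbb C^{p|U|})^{r-1}$ be defined by (7). For fixed $Y\in\mathcal Y$, these equations use nondegenerate diagonal forms, and different $s$ involve disjoint variables. Lemma 8 and sparsity give

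$$\begin{aligned}\dim\mathcal I&\le(p-1)(|G'|-|U|+1)+(r-1)(p|U|-|G'|)\\&=(r-1)p|U|+(p-r)|G'|-(p-1)(|U|-1)\\&\le(r-1)p|U|.\end{aligned}$$

On the other hand, $\mathcal I$ dominates $(\mathbb C^{p|U|})^{r-1}$. Its nonempty fibers have positive dimension because $Y$ can be rescaled. Hence $\dim\mathcal I>(r-1)p|U|$, a contradiction. □

## C THE EXACT THRESHOLD FOR CUBIC FORMATS

**Lemma 10.** *Let $r\ge2$, $N=3r-1$, and $\kappa=\frac{3r-2}{2r-1}=\frac{3N-3}{2N-1}$. The edges of $K_{N,N}$ can be partitioned into one edge $e^*$ and spanning subgraphs $G_1,\dots,G_r$, each of which is $\kappa$-sparse, has $3N-3$ edges, and has maximum degree at most three.*

*Proof.* For $r=2$, label the rows $1,\dots,5$ and the columns $1',\dots,5'$. Take $e^*=(3,5')$ and the following graphs.

| Graph | Four-cycle | First path | Second path |
|---|---|---|---|
| $G_1$ | $1,1',2,2'$ | $1,3',3,4',2$ | $1',4,5',5,2'$ |
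| $G_2$ | $4,3',5,4'$ | $4,2',3,1',5$ | $3',2,5',1,4'$ |

A vertex set missing the four-cycle induces a forest. A set containing $s\ge1$ cycle vertices induces at most $\frac43(s-1)$ cycle edges. Each path adds at most $\frac43$ edges per interior vertex in the set. Both graphs are therefore $\frac43$-sparse.

Now let $r\ge3$. Cut $\mathbb Z_{3r}$ into intervals of lengths six and nine. Partition these intervals using translates of the respective patterns

$$\{0,1,3\},\{2,4,5\}\qquad\text{and}\qquad\{0,1,4\},\{2,3,6\},\{5,7,8\}.$$

Call the resulting triples $\Delta_1,\dots,\Delta_r$, with $0\in\Delta_1$. Partition $K_{3r,3r}$ into 3-regular graphs $\Gamma_t$, where row $i$ is joined to column $k$ in $\Gamma_t$ when $k-i\in\Delta_t$.

Each triple contains consecutive residues, so $\Gamma_t$ is connected. Its six nonzero differences are distinct modulo $3r\ge9$, so $\Gamma_t$ has girth at least six. Translations, together with the map that negates labels and exchanges rows with columns, make $\Gamma_t$ vertex-transitive.

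*A cut estimate.* Write $\partial S$ for the number of edges of $\Gamma_t$ leaving $S$. Call $S$ admissible if both it and its complement have at least four vertices. We claim that $\partial S\ge6$ for all admissible $S$.

Suppose that the minimum is $\mu\le5$, and let $P$ be a smallest admissible set attaining it. Then $|P|\le3r$. A set of four to six vertices induces a forest or a hexagon and has at least six outgoing edges, so $|P|\ge7$. Suppose that an automorphic image $P'\ne P$ meets $P$.

- If $|P\cap P'|\ge4$, then $P\cap P'$ and $P\cup P'$ are admissible, and $\partial(P\cap P')+\partial(P\cup P')\le2\mu$.
- If $|P\cap P'|\le3$, then $P\setminus P'$ and $P'\setminus P$ are admissible, and $\partial(P\setminus P')+\partial(P'\setminus P)\le2\mu$.

Either case gives a smaller admissible set attaining $\mu$. Thus every automorphism sending one vertex of $P$ into $P$ preserves $P$. The subgraph induced by $P$ is consequently regular, and its degree is at most two because $\Gamma_t$ is connected. This gives $\mu\ge|P|\ge7$, a contradiction.

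*The partition.* Delete row $0$ and column $0$. For $t\ne1$, six edges of $\Gamma_t$ disappear; call the remainder $G_t$. From $\Gamma_1$, five edges disappear. Obtain $G_1$ by also removing an edge $e^*$ with neither end adjacent in $\Gamma_1$ to a deleted vertex. This requirement excludes at most 13 of the $9r$ edges. Every $G_t$ now has $9r-6=3N-3$ edges and minimum degree at least two.

It remains to check sparsity. Sets with $|S|\le3$ induce forests. For $|S|=2N$, equality holds. For $|S|=2N-1$, use the minimum degree and $\kappa<2$. Every other $S$ is admissible in $\Gamma_t$, so it induces at most

$$\frac{3|S|-6}{2}\le\Big(\frac32-\frac{3}{2(2N-1)}\Big)(|S|-1)=\kappa(|S|-1)$$

edges. □

*Proof of Theorem 4.* (a) First take $m=p=n=N=3r-1$, and let $a^t$ be the indicator of $G_t$. Apart from its zero component at $e^*$, the map $M_a$ is the direct sum of the maps $R_{G_t,t}$. Each is surjective by Lemma 9. Each is also square, since

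$$(p-1)(2N-1)=(p-r)(3N-3).$$

Thus $M_a$ is injective, and Lemma 7 gives (4) for $e^*$. Permuting indices and modes gives (4) for every line.

Now suppose that $\min(m,p,n)\ge3r-1$. Generic terms restrict to generic terms on every subcube of side $3r-1$. If $\sum_tT_t\odot f_t$ vanishes outside $\ell$, then each $f_t$ is a multiple of $\mathbf 1_\ell$ on every such subcube meeting $\ell$. Any two cells lie in a common subcube, so $f_t\in\mathbb C\mathbf 1_\ell$. Proposition 3 applies.

(b) Here $r\ge2$ and $N\le3r-2$. Surjectivity passes to subcubes, so assume that $N=3r-2$. Then $\kappa=3/2$. Delete both ends of $e^*$ from the partition of $K_{3r-1,3r-1}$ in Lemma 10. This leaves a partition of $K_{N,N}$ into $r$ graphs that are $\frac32$-sparse and have maximum degree at most three. With $a^t$ their indicators, Lemma 9 makes $M_a$ surjective, and Lemma 7 applies.

The image of $\Phi_{r^\star+1}$ therefore contains a dense Zariski-open set. The image of $\Phi_{r^\star}$ has dimension $r^\star D<N^3$, which proves the rank formula. □

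## D CIRCULAR CONSTRUCTIONS FOR ARBITRARY FORMATS

### D.1 DEGENERATION TO SEEDS AND STARS

Choose graphs $\Lambda_1,\dots,\Lambda_r\subseteq K_{m,n}$, called *seeds*, on nonempty vertex sets $V_1,\dots,V_r$. For each vertex $v$, choose a set $E_v$ of edges at $v$. Require all the $\Lambda_t$ and $E_v$ to be pairwise edge-disjoint.

For each $t$, order $V$ with $V_t$ first. For $v\notin V_t$, let $E_{v,t}$ consist of the edges of $E_v$ whose other end precedes $v$ in this order. For $v\in V_t$, put $E_{v,t}=\emptyset$. For $J\subseteq E_v$, write $\nu_v(J)=\#\{t:J\cap E_{v,t}\ne\emptyset\}$.

**Lemma 11.** *For generic $a$, we have $\operatorname{rank}M_a\ge\sum_t\operatorname{rank}R_{\Lambda_t,t}+\sum_v\rho_v$, where*

$$\rho_v=\min_{J\subseteq E_v}\big\{(p-r)|E_v\setminus J|+(p-1)\nu_v(J)\big\}.\tag{8}$$

*Proof.* For each $t$, list the vertices outside $V_t$ in order as $v_1,v_2,\dots$. Set $a^t=1$ on $\Lambda_t$, $a^t=\epsilon^s$ on $E_{v_s,t}$, and $a^t=0$ elsewhere. Fix $x^t=0$ at one vertex of $V_t$, and substitute $x_{v_s}^t=\epsilon^{-s}y^t_{v_s}$. As $\epsilon\to0$, the matrix tends to a block-diagonal matrix. Its blocks are the $R_{\Lambda_t,t}$ and, up to sign, the maps

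$$(y_v^t)_{t:\,v\notin V_t}\longmapsto\Big(\sum_{t:\,e\in E_{v,t}}u_e^t\odot y_v^t\bmod H_e\Big)_{e\in E_v}.\tag{9}$$

Rank cannot increase in a limit, so it suffices to show that (9) has rank $\rho_v$.

The matroid union theorem states that the union of matroids on $\Omega$ with rank functions $\operatorname{rk}_t$ has rank $\min_{S\subseteq\Omega}(|\Omega\setminus S|+\sum_t\operatorname{rk}_tS)$ (Schrijver, 2003, Chapter 42). For subspaces $L_t\subseteq\mathbb C^\Omega$ and generic $g_t\in\mathbb C^\Omega$, it gives

$$\dim\sum_tg_t\odot L_t=\min_{S\subseteq\Omega}\Big(|\Omega\setminus S|+\sum_t\dim L_t|_S\Big).\tag{10}$$

Indeed, stack generator matrices of the $g_t\odot L_t$. In the Laplace expansion of a minor, different assignments of columns to the row blocks give different monomials in the $g_t$, so they cannot cancel.

Apply (10) with $\Omega=E_v\times\{1,\dots,p\}$ and

$$g_t=(u_e^t)_{e\in E_v},\qquad L_t=\mathbb C^{E_v}\otimes\mathbf 1+\mathbf 1_{E_{v,t}}\otimes\mathbb C^p .$$

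The $g_t$ are jointly generic because the edges of $E_v$ have distinct other ends. The function minimized in (10) is submodular, so it has a unique largest minimizer. This minimizer is invariant under permutations of $j$, and hence equals $J\times\{1,\dots,p\}$ for some $J$. The value on such a set is $p|E_v\setminus J|+r|J|+(p-1)\nu_v(J)$. Subtracting $\sum_{e\in E_v}\dim H_e=r|E_v|$ gives (8). □

For the remaining constructions, place row $i$ at $i/m$ and column $k$ at $k/n+\xi$ on the oriented circle $\mathbb R/\mathbb Z$. Give term $t$ the starting point $\tau_t=t/r+\xi'$. Take $1,\xi,\xi'$ linearly independent over $\mathbb Q$ to exclude ties. Let $\phi(e)\in(0,1)$ be the forward distance from the row of $e$ to its column.

**Lemma 12.** *Let $m\le n$, $p\ge3r-2$, and $q=\lceil\kappa r\rceil$. If*

$$\frac{q+3}{m}+\frac{q+4}{n}\le1,\tag{11}$$

*then the sum (3) is generically direct.*

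*Proof.* The hypotheses give $\kappa\le3/2$, $m\ge\kappa r$, and $n\ge2r$. Assign an edge to the star of its column if $\phi(e)<q/m$, and to the star of its row if $\phi(e)>1-q/n$. Each $E_v$ then joins $v$ to the $q$ nearest vertices of the other type behind it.

Put $\lambda=3/m+2/n$. Let $\Lambda_t$ be the complete bipartite graph between the rows in the arc $(\tau_t,\tau_t+\lambda)$ and the two columns in the arc of length $2/n$ starting at $\tau_t+\lambda+q/m$. It has at least three rows. By (11), its edges satisfy $q/m<\phi(e)<1-q/n$, so they belong to no star. Since $2/n\le1/r$, different seeds use different columns.

*The seeds.* When $p=3r-2$, the graph $K_{3,2}$ is $\kappa$-sparse, and its block is square because $4(p-1)=6(p-r)$. Lemma 9 makes this block injective. For larger $p$, restrict a kernel element to each set of $3r-2$ coordinates. Every difference $x_i-x_k$ is constant on each such set, and hence is constant. Since $\Lambda_t$ is a connected union of copies of $K_{3,2}$, it follows that

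$$\operatorname{rank}R_{\Lambda_t,t}=(p-1)(|V_t|-1).$$

*The stars.* Order the vertices outside $V_t$ around the circle, starting from $\tau_t+3/m$.

A column $v\notin V_t$ lies at $\tau_t+3/m+y_t$ with $0<y_t<1$. All rows within distance $3/m+y_t$ behind it precede it. Therefore

$$|E_{v,t}|\ge\min(q,\,3+\lfloor my_t\rfloor).$$

A row $v\notin V_t$ lies at $\tau_t+\lambda+y_t$ with $0<y_t<1-\lambda$. All columns within distance $2/n+y_t$ behind it precede it. Therefore

$$|E_{v,t}|\ge\min(q,\,2+\lfloor ny_t\rfloor).$$

For fixed $v$, the numbers $y_t$ differ by nonzero multiples of $1/r$. Among any $s\ge1$ terms with $v\notin V_t$, one has $y_t\ge(s-1)/r$. For this term, either bound gives

$$|E_{v,t}|\ge\min(q,\,2+\kappa(s-1))\ge\kappa s.$$

Given $J\subseteq E_v$, apply this to the $s$ terms with $v\notin V_t$ and $E_{v,t}\subseteq E_v\setminus J$. We obtain $(p-r)|E_v\setminus J|\ge(p-1)s$. Hence (8) gives $\rho_v\ge(p-1)\#\{t:v\notin V_t\}$.

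Lemma 11 now yields $\operatorname{rank}M_a\ge r(p-1)(m+n-1)$. Thus $M_a$ is injective, and Lemma 7 applies. □

### D.2 THE TWO THRESHOLDS

*Proof of Theorem 6.* Write $h=mn/(m+n-1)$. By (2), for $1\le s<p$,

$$sD\le mpn\quad\Longleftrightarrow\quad h\ge s\,\frac{p-1}{p-s}.\tag{12}$$

*Identifiability.* Permute the modes so that $m\le n\le p$, and suppose that $r+6\le r^\star$. The ratio

$$\frac{D}{mpn}=1-\Big(1-\frac1m\Big)\Big(1-\frac1p\Big)\Big(1-\frac1n\Big)$$

decreases in each dimension. Comparison with the cube of side $p$ gives $r+6\le(p+1)/3$.

We apply Lemma 12 to the format $(m-1)\times(p-1)\times(n-1)$. Put $\kappa'=(p-2)/(p-1-r)$ and $q=\lceil\kappa'r\rceil$. By (12) with $s=r+6$, we have $h\ge\kappa'(r+6)>q+5$. Hence

$$\frac{q+4}{m}+\frac{q+5}{n}\le\frac{h-1}{m}+\frac hn=1+\frac1{m+n-1}-\frac1m\le1.$$

Subtracting one from the numerator and denominator of each fraction on the left does not increase it. This proves (11) for the smaller format. For generic $T$, the sum (3) is therefore direct on every subbox of that format.

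Suppose that $\sum_tT_t\odot f_t$ vanishes outside a line $\ell$. Each cell outside $\ell$ lies in such a subbox disjoint from $\ell$, so every $f_t$ vanishes outside $\ell$. By (5), the line condition holds, and Proposition 3 applies.

*Surjectivity.* Let $r\ge r^\star+4$. If $r\ge p$, then $H_e=\mathbb C^p$ for every $e$, and variations of $A$ suffice. Assume that $r<p$. Then (12) with $s=r-3$ gives $h<\kappa(r-3)$.

We use edgeless seeds, each consisting of the first vertex in its order, and distribute all edges among the stars. By Lemmas 7 and 11, it suffices to ensure that

$$|J|\le\kappa\,\nu_v(J)\qquad\text{for all }v\text{ and }J\subseteq E_v,\tag{13}$$

since then $\rho_v=(p-r)|E_v|$.

If $m\le\kappa r$, put all rows first in every order and assign each edge to its column. Every nonempty $J$ has $\nu_v(J)=r$, so (13) holds. The case $n\le\kappa r$ is symmetric.

Otherwise, order the vertices for term $t$ around the circle from $\tau_t$. Assign $e$ to its column if $\phi(e)<n/(m+n)$, and to its row otherwise. Each $E_v$ joins $v$ to fewer than $h+1$ of the nearest vertices of the other type behind it.

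Let $J\subseteq E_v$ be nonempty, and suppose that its shortest edge leads to the $s$-th nearest of these vertices. Then $|J|\le|E_v|-s+1<h+2-s$. This edge belongs to $E_{v,t}$ unless $\tau_t$ lies on the arc it spans. That arc has length less than $s/\min(m,n)<s/(\kappa r)$, so it contains at most $s/\kappa+1$ starting points. Consequently,

$$\kappa\,\nu_v(J)\ge\kappa(r-1)-s>h+2-s>|J|,$$

which proves (13). The lower bound on the generic rank follows because the image of $\Phi_r$ has dimension at most $rD$. □
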